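# Synchronal and Cyclic Algorithms for Hierarchical Fixed Point Problems in Hilbert Space: Exact Replacements for the Ratio and Variation Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synchronal and cyclic algorithms for finitely many nonexpansive mappings with a common fixed point in a Hilbert space. The steps satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The known convergence theorems also require that $\beta_n/\alpha_n\to0$ and that both parameter sequences have bounded variation. We show that the variation condition can be deleted, for all admissible steps and operators, exactly when all orbits of the unperturbed iteration converge weakly. For the synchronal algorithm it suffices that one of the mappings has weakly convergent orbits. Under either the orbit condition or bounded variation, the ratio condition can be replaced by convergence of the ratio in mean to a finite limit. In the cyclic case with bounded variation we retain the usual condition on compositions. Convergence of the ratio in mean is also necessary if every problem is to yield convergence to a common fixed point.

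## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Let $S,T_1,\dots,T_N:C\to C$ be nonexpansive, and suppose that $\Omega=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$. Let $B:C\to H$ be Lipschitzian and $\eta$-strongly monotone, and let $V:C\to H$ be $\ell$-Lipschitzian. Fix $\mu>0$ and $\gamma\ge0$ with
$$c:=\mu\eta-\gamma\ell>0,$$
and put $F=\mu B-\gamma V$ and $A=I-S$. For $\theta\ge0$ the operator $F+\theta A$ is Lipschitzian and strongly monotone. Hence exactly one $x_\theta\in\Omega$ satisfies
$$\langle Fx_\theta+\theta Ax_\theta,\;p-x_\theta\rangle\ge0\qquad(p\in\Omega).\tag{1}$$

The paper [1] approximates $x_0$ by the *synchronal algorithm*
$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu B)Ty_n\big),\tag{2}$$
where $T=\sum_i\omega_iT_i$, $\omega_i>0$ and $\sum_i\omega_i=1$. To distinguish solutions from iterates, we write $x^*_\theta$ for $x_\theta$ from now on. We always assume
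$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad\beta_n\in[0,1].\tag{C}$$

**Theorem 1** ([1, Theorem 8]). *Let $B$ be $k$-Lipschitzian, $\mu<2\eta/k^2$, $\gamma>0$ and $\gamma\ell<\mu(\eta-\mu k^2/2)$. Suppose that $\beta_n<1$, $\beta_n/\alpha_n\to0$ and*
$$\sum|\alpha_{n+1}-\alpha_n|+\sum|\beta_{n+1}-\beta_n|<\infty.\tag{BV}$$
*Then the sequence (2) converges strongly to $x^*_0$.*

Both hypotheses on the sequences have been studied before. The variation condition goes back to Wittmann's work [3] on Halpern's iteration [2], and it cannot simply be omitted [4]. Suzuki [5] and Chidume and Chidume [6] removed it for averaged mappings, and Saejung [7] removed it for strongly nonexpansive ones. Related results for hybrid steepest descent and for perturbed iterations are in [8, 9].

Finite positive limits of $\beta_n/\alpha_n$ are treated in [10, 11] under variation conditions. An infinite limit is treated in [12], for a related scheme, under an error bound.

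We determine how far each hypothesis can be weakened. Call a mapping $R:C\to C$ **weakly regular** if $\{R^nx\}$ converges weakly for every $x\in C$. For a nonexpansive mapping with a fixed point, Bruck [13] showed that this is equivalent to $R^{n+1}x-R^nx\rightharpoonup0$ for all $x$.

For a finite interval $\Delta$ of positive integers write $\alpha(\Delta)=\sum_{n\in\Delta}\alpha_n$, and likewise for other sequences. A **window sequence** is a sequence of intervals $\Delta_j$ with $\min\Delta_j\to\infty$ and $\sup_j\alpha(\Delta_j)<\infty$. We use two conditions.

- **(M)** $\beta_n\to0$, and there is $M$ such that $\beta(\Delta)\le M(1+\alpha(\Delta))$ for every interval $\Delta$.
- **(M$_\theta$)** $\beta(\Delta_j)-\theta\alpha(\Delta_j)\to0$ for every window sequence. Here $0\le\theta<\infty$.

Clearly $\beta_n/\alpha_n\to\theta$ implies (M$_\theta$). In turn (M$_\theta$) implies (M): apply it to singletons, and cut long intervals into pieces of $\alpha$-sum between 1 and 2.

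Our results for (2) are the following.

1. If (M$_\theta$) holds, and either (BV) holds or $T$ is weakly regular, then $x_n\to x^*_\theta$. With (M) in place of (M$_\theta$), the iterates are relatively compact and asymptotic to those obtained by using $P_\Omega$ instead of $T$ (Theorem 6).
2. For every $T$ that is not weakly regular, deleting (BV) permits divergence (Theorem 7).
3. For every pair of sequences satisfying no condition (M$_\theta$), convergence to a fixed point fails for some problem on a compact set in dimension at most two (Theorem 8).

Section 4 gives the cyclic counterparts. To our knowledge these characterizations are new, the one involving weak regularity even for Halpern's iteration.

The main new tool is Lemma 5, a nonlinear counterpart of the Blum–Hanson theorem [14, 15]. Its proof uses the almost monotonicity of inner products along orbits, as in [13], the almost-orbit idea of [16], and the weakly stable subspace of Foguel [17]. The comparison with a continuous trajectory in Theorem 6 is modelled on Bénilan's integral solutions [18].

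## 2. Preliminaries

The letter $K$ denotes constants that may change from line to line. We repeatedly use the following observation. If $|\varphi_n|\le K$ and $\varphi_{n+1}\le\varphi_n+e_n$ with $e_n\ge0$, then
$$\sum_{n\in\Delta}|\varphi_{n+1}-\varphi_n|\le2K+2e(\Delta).\tag{3}$$
For $v\in C$ and $p\in\Omega$, the variance identity gives
$$\sum_i\omega_i\|T_iv-Tv\|^2\le\|v-p\|^2-\|Tv-p\|^2.\tag{4}$$
In particular, $\operatorname{Fix}(T)=\Omega$.

**Lemma 2** (Opial [19]). *If $\|v_n-p\|$ converges for every $p\in\Omega$ and all weak cluster points of $\{v_n\}$ lie in $\Omega$, then $\{v_n\}$ converges weakly.*

**Lemma 3** (see [20, Chapter III]). *Let $f:[0,L]\times\Omega\to H$ be measurable in $t$ and Lipschitzian in its second variable, uniformly in $t$. Let $p\in\Omega$, and suppose $f(\cdot,p)$ is bounded. Then there is a Lipschitz curve $\zeta:[0,L]\to\Omega$ with $\zeta(0)=p$ such that, for almost every $t$,*
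$$\langle\zeta'(t)+f(t,\zeta(t)),\,v-\zeta(t)\rangle\ge0\qquad(v\in\Omega).$$

The next lemma is the usual averaging argument behind Baillon's theorem [21].

**Lemma 4.** *Let $R:C\to C$ be nonexpansive with a fixed point, and let $\{x_n\}\subset C$ be bounded with $x_{n+1}-Rx_n\to0$. If $g\in H$ and $s>\sup_{p\in\operatorname{Fix}(R)}\langle g,p\rangle$, then for all sufficiently large $m$,*
$$\limsup_{n\to\infty}\frac1m\sum_{k=1}^m\langle g,x_{n+k}\rangle\le s.$$

*Proof.* Otherwise there are $m_j,n_j\to\infty$ such that the means $m_j^{-1}\sum_{k=1}^{m_j}x_{n_j+k}$ converge weakly to some $v\in C$ with $\langle g,v\rangle\ge s$. Expand
$$\|x_{n+1}-Rv\|^2\le\|x_n-v\|^2+o(1)$$
and average over these blocks. The terms $\|x_n\|^2$ telescope, and in the limit we obtain $\|Rv-v\|^2\le0$. This contradicts the choice of $s$. ∎

For weakly regular mappings we can control individual terms rather than means.

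**Lemma 5.** *Suppose that at least one of $T,T_1,\dots,T_N$ is weakly regular. Let $\{x_n\}\subset C$ be bounded with $\varepsilon_n:=\|x_{n+1}-Tx_n\|\to0$. Let $\Delta_j$ be intervals with $\min\Delta_j\to\infty$ and $\sup_j\varepsilon(\Delta_j)<\infty$. Then, for every weakly closed set $D$ disjoint from $\Omega$,*
$$\sup_j\#\{n\in\Delta_j:x_n\in D\}<\infty.$$
*Moreover, $T$ itself is weakly regular.*

*Proof.* Let $R$ be a weakly regular member of the list, and suppose the supremum is infinite. The weak closure of $\{x_n\}$ is weakly compact and metrizable. By a finite covering argument there is $v\in D$ such that
$$\limsup_j\#\{n\in\Delta_j:x_n\in O\}=\infty\quad\text{for every weak neighbourhood $O$ of $v$.}\tag{5}$$

*Step 1. We construct a linear model near the visits to $v$.* Fix $p_0\in\Omega$. Put $\varphi^0_n=\|x_n-p_0\|$ and $\varphi^k_n=\|x_{n+k}-x_n\|$ for $k\ge1$. Then $\varphi^k_{n+1}\le\varphi^k_n+\varepsilon_n+\varepsilon_{n+k}$.

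By (3), the variation of each $\varphi^k$ on $\Delta_j$ is bounded in $j$. This remains true if $\Delta_j$ is enlarged by a fixed number of indices. So, for fixed $r$, the number of $n\in\Delta_j$ violating
$$\sum_{k=0}^{2r}\sum_{|i|\le r}|\varphi^k_{n+i+1}-\varphi^k_{n+i}|\le1/r\tag{6}$$
is bounded for large $j$. By (5) we can choose $n_r\to\infty$ satisfying (6) with $x_{n_r}\rightharpoonup v$.

After a diagonal extraction, $x_{n_r+k}\rightharpoonup v_k\in C$ for every $k\in\mathbb Z$, with $v_0=v$, and all the limits
$$\Gamma(k,m)=\lim_r\langle x_{n_r+k}-p_0,\;x_{n_r+m}-p_0\rangle$$
exist. The kernel $\Gamma$ is positive semidefinite. By (6) and polarization, it depends only on $k-m$.

Hence there are a Hilbert space $E$, an orthogonal operator $W$ on $E$, and $\xi\in E$ such that the vectors $W^k\xi$ span a dense subspace and $\langle W^k\xi,W^m\xi\rangle=\Gamma(k,m)$. Weak lower semicontinuity gives $\|\sum b_k(v_k-p_0)\|\le\|\sum b_kW^k\xi\|$ for finite sums. So there is a linear contraction $\Pi:E\to H$ with
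$$\Pi W^k\xi=v_k-p_0\qquad(k\in\mathbb Z).\tag{7}$$

*Step 2. The sequence $v_k$ converges weakly to a point of $\Omega$ as $k\to+\infty$.* For $z\in C$ put
$$a_k(z)=\lim_r\|x_{n_r+k}-z\|^2=\Gamma(0,0)-2\langle v_k-p_0,z-p_0\rangle+\|z-p_0\|^2.\tag{8}$$
Thus $a_k(z)=h_k+\|v_k-z\|^2$, where $h_k=a_k(v_k)\ge0$. By (4) and (6), $Rx_{n_r+k}-Tx_{n_r+k}\to0$. Nonexpansiveness therefore gives
$$a_{k+1}(Tz)\le a_k(z),\qquad a_{k+1}(Rz)\le a_k(z).\tag{9}$$
Iterating the second inequality from $z=v_k$, we get
$$\|v_{k+m}-R^mv_k\|^2\le h_k-h_{k+m}\qquad(m\ge0).$$
So $h_k$ decreases to a limit $h_\infty$. Every weak cluster point of $(v_m)_{m\ge0}$ lies within $(h_k-h_\infty)^{1/2}$ of the weak limit of $(R^mv_k)_m$. Letting $k\to\infty$ shows that there is only one cluster point, say $p\in C$.

Letting $k\to\infty$ in the first inequality of (9) and using (8), we obtain $\|Tz-p\|\le\|z-p\|$. Taking $z=p$ gives $p\in\Omega$.

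*Step 3. We may take $p_0=p=0$.* By (9), the bounded sequence $(a_k(p))_{k\in\mathbb Z}$ is nonincreasing. By (7) and (8), it equals a constant minus $2\langle W^k\xi,\Pi^*(p-p_0)\rangle$.

The operators $W$ and $W^{-1}$ have the same fixed vectors. By von Neumann's mean ergodic theorem, the Cesàro limits of $a_k(p)$ at $+\infty$ and $-\infty$ agree. Hence $a_k(p)$ is constant.

It follows that the kernel centred at $p$ also depends only on $k-m$. We rebuild $E,W,\xi,\Pi$ with $p_0=p$ and translate so that $p=0$. Now $v_k\rightharpoonup0$, and $v\ne0$ because $v\in D$.

*Step 4. Means of many distinct $v_k$ are small.* The closed subspace
$$E_0=\{h\in E:W^{-k}h\rightharpoonup0\text{ as }k\to+\infty\}$$
is invariant under $W$ and $W^{-1}$. For $g\in H$ and $m\in\mathbb Z$,
$$\langle W^{-k}\Pi^*g,W^m\xi\rangle=\langle g,v_{k+m}\rangle\to0.$$
Thus $\Pi^*H\subset E_0$, so $\Pi$ vanishes on $E_0^\perp$.

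Let $\xi_0$ be the projection of $\xi$ onto $E_0$. Then $v_k=\Pi W^k\xi_0$, and $\langle W^k\xi_0,\xi_0\rangle\to0$ as $|k|\to\infty$. Consequently, for distinct integers $k_1,\dots,k_d$,
$$\Big\|\frac1d\sum_{i=1}^dv_{k_i}\Big\|^2\le\frac1{d^2}\sum_{i,i'}\langle W^{k_i-k_{i'}}\xi_0,\xi_0\rangle\longrightarrow0\qquad(d\to\infty),\tag{10}$$
uniformly in the choice of these integers.

*Step 5. Repeated visits contradict (10).* The first inequality of (9) now reads
$$2\langle v_k,z\rangle-\|z\|^2\le2\langle v_{k+1},Tz\rangle-\|Tz\|^2.$$
With $z=x_n$ this gives, for all $k$ and $n$,
$$\langle v_k,x_n\rangle\le\langle v_{k+1},x_{n+1}\rangle+e_n,\qquad e_n:=K\varepsilon_n+\big|\|x_{n+1}\|^2-\|x_n\|^2\big|.\tag{11}$$
Since $0\in\Omega$, (3) shows that $\sup_je(\Delta_j)<\infty$.

Fix $d$, and apply (5) to $O=\{x:\langle v,x\rangle>\|v\|^2/2\}$. Split the visits to $O$ in $\Delta_j$ into consecutive groups of $d$. The number of groups is unbounded in $j$, so some group $m_1<\dots<m_d$ satisfies $e([m_1,m_d))\le\|v\|^2/4$. Iterating (11) gives
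$$\langle v_{m_d-m_i},x_{m_d}\rangle\ge\|v\|^2/4\qquad(1\le i\le d).$$
Average over $i$. Since $\{x_n\}$ is bounded, this contradicts (10) for large $d$, and the first assertion follows.

Finally, apply that assertion to an exact orbit of $T$. The intervals may then have any length, so the orbit visits each closed half-space disjoint from $\Omega$ only finitely often. By strict separation its weak cluster points lie in $\Omega$, and Lemma 2 applies. ∎

## 3. Synchronal Algorithm

The assumptions of Section 1 on $C,S,T_i,B,V,\mu,\gamma$, and condition (C), remain in force. We write $\lambda_n=\alpha_n+\beta_n$.

**Theorem 6.** *Assume (M). Suppose that (BV) holds or that $T$ is weakly regular; the latter is the case if some $T_i$ is weakly regular. Let $\{x_n\}$ be generated by (2) from any $x_1\in C$.*

*(a) The sequence $\{x_n\}$ is relatively compact and $d(x_n,\Omega)\to0$. Moreover, $\|x_n-z_n\|\to0$ for every sequence $\{z_n\}$ generated by (2) with $P_\Omega$ in place of $T$.*

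*(b) If (M$_\theta$) holds, then $x_n\to x^*_\theta$ strongly.*

*Proof.* By translation we may assume $0\in\Omega$. We proceed in five steps.

*Step 1. Boundedness and a basic inequality.* The mapping $I-\alpha_n\mu B$ has Lipschitz constant at most $1-\alpha_n\mu\eta+K\alpha_n^2$. Also $\|y_n\|\le\|x_n\|+\beta_n\|S0\|$. Hence, for large $n$,
$$\|x_{n+1}\|\le(1-c\alpha_n/2)\|x_n\|+K\lambda_n.$$
Cut the indices into consecutive intervals with $1\le\alpha(\Delta)\le2$. On each of them $\lambda(\Delta)\le2+3M$, while the product of the contraction factors is at most $e^{-c/2}$. Thus $\{x_n\}$ is bounded, and
$$\|x_{n+1}-Ty_n\|\le K\alpha_n,\qquad\|x_{n+1}-Tx_n\|\le K\lambda_n.\tag{12}$$

Let $p$ range over a bounded subset of $\Omega$, and put $r_n=\|x_n-p\|$. The characterization of $P_C$, followed by (12), gives
$$\begin{aligned}r_{n+1}^2&\le\langle Ty_n-p-\alpha_n(\mu BTy_n-\gamma Vx_n),\,x_{n+1}-p\rangle\\&\le\tfrac12\|y_n-p\|^2+\tfrac12r_{n+1}^2-\alpha_n(\mu\eta r_{n+1}^2-\gamma\ell r_nr_{n+1})-\alpha_n\langle Fp,x_{n+1}-p\rangle+K\alpha_n^2.\end{aligned}$$
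Since $A$ is monotone, $\|y_n-p\|^2\le r_n^2-2\beta_n\langle Ap,x_n-p\rangle+K\beta_n^2$. Use $2r_nr_{n+1}\le r_n^2+r_{n+1}^2$ and divide by $1+\alpha_n(2\mu\eta-\gamma\ell)$. We obtain
$$r_{n+1}^2\le(1-2c\alpha_n)r_n^2-2\alpha_n\langle Fp,x_{n+1}-p\rangle-2\beta_n\langle Ap,x_n-p\rangle+K\lambda_n^2.\tag{13}$$

*Step 2. Weighted means approach $\Omega$ weakly.* Let $g\in H$ satisfy $s(g):=\sup_{p\in\Omega}\langle g,p\rangle<\infty$, and put $\psi_n=\langle g,x_n\rangle-s(g)$. We claim that, for every window sequence,
$$\limsup_j\sum_{n\in\Delta_j}w_n\psi_{n+e}\le0\qquad(w\in\{\alpha,\beta\},\ e\in\{0,1\}).\tag{14}$$
By (M), the sums $\lambda(\Delta_j)$ are bounded. Fix $\delta>0$.

Suppose $T$ is weakly regular. By (12) and Lemma 5, only boundedly many $n\in\Delta_j$ have $\psi_{n+e}\ge\delta$. Their contribution tends to zero because $w_n\to0$. The other indices contribute at most $K\delta$.

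Suppose (BV) holds. By Lemma 4 there is $m$ with $m^{-1}\sum_{k=1}^m\psi_{n+k}\le\delta$ for all large $n$. Summation by parts shows that $\sum_{n\in\Delta_j}w_n(\psi_{n+k}-\psi_{n+e})\to0$ for each fixed $k$. Averaging over $k$ again bounds the upper limit by $K\delta$. This proves (14).

*Step 3. Passage to continuous time.* Fix $L>0$ and any sequence $n_j\to\infty$. For each $j$ put $t_i=L-\lambda([i,n_j))$ for $i\le n_j$, and let $m_j$ be the first index with $t_{m_j}\ge0$. Then $m_j\to\infty$ and $t_{m_j}\to0$. Define step functions on $[0,L)$ by
$$X_j(t)=x_i,\qquad X_j^+(t)=x_{i+1},\qquad u_j(t)=\alpha_i/\lambda_i\qquad(t_i\le t<t_{i+1}).$$
Pass to a subsequence such that $u_j\to u$ weak* in $L^\infty(0,L)$ and $X_j\rightharpoonup X$ in $L^2(0,L;H)$. We show that
$$X(t)\in\Omega\ \text{ a.e.},\qquad u_jX_j\rightharpoonup uX,\qquad u_jX_j^+\rightharpoonup uX.\tag{15}$$

Add the cases $w=\alpha$ and $w=\beta$ of (14), with $e=0$. This shows that the mean of $X$ over any subinterval lies in every closed half-space containing $\Omega$, and hence in $\Omega$. Lebesgue differentiation gives the first assertion.

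For the other two, it suffices to test against $g\mathbf 1_{[a,b]}$ with $g\in\Omega$ or $g\perp\Omega$, since these functions span a dense subspace.

If $g\perp\Omega$, then $s(\pm g)=0$. By (14) both tested integrals tend to $0$, which equals $\int_a^bu\langle g,X\rangle$.

If $g\in\Omega$, write
$$2\langle g,x_i\rangle=\|x_i\|^2+\|g\|^2-\|x_i-g\|^2.$$
By (3) and (12), the functions $\langle g,X_j\rangle$ have uniformly bounded variation. By Helly's theorem they are relatively compact in $L^1$, so they converge in $L^1$ to $\langle g,X\rangle$. The same variation bound gives
$$\int_0^L|\langle g,X_j^+-X_j\rangle|\,dt\le K\sup_{i\ge m_j-1}\lambda_i\to0.$$
Together with the weak* convergence of $u_j$, this proves (15).

*Step 4. Comparison with a trajectory in $\Omega$.* Let $\zeta:[0,L]\to\Omega$ be any Lipschitz curve satisfying, almost everywhere,
$$\langle\zeta'+uF\zeta+(1-u)A\zeta,\;v-\zeta\rangle\ge0\qquad(v\in\Omega).\tag{16}$$
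For $m_j\le i\le n_j$ put $p_i=\zeta(t_i)$ and $d_i=\|x_i-p_i\|^2$. Apply (13) with $p=p_{i+1}$, and use
$$\|x_i-p_{i+1}\|^2\le d_i-2\langle p_{i+1}-p_i,\,x_i-p_{i+1}\rangle.$$
Since $\|\zeta(t)-p_{i+1}\|\le K\lambda_i$ on $[t_i,t_{i+1}]$, we obtain for large $j$
$$d_{i+1}\le e^{-2c\alpha_i}d_i-2\int_{t_i}^{t_{i+1}}\Psi_j\,dt+K\lambda_i^2,$$
where $K$ is independent of $i$ and $j$, and
$$\Psi_j=u_j\langle F\zeta,X_j^+-\zeta\rangle+(1-u_j)\langle A\zeta,X_j-\zeta\rangle+\langle\zeta',X_j-\zeta\rangle.$$
Put $\kappa_j(t)=\exp(-2c\int_t^Lu_j)$. Iterating, and noting that $\sum_{i=m_j}^{n_j-1}\lambda_i^2\to0$, we get
$$d_{n_j}\le e^{-2c\alpha([m_j,n_j))}d_{m_j}-2\int_0^L\kappa_j\Psi_j\,dt+o(1).$$
The functions $\kappa_j$ converge uniformly to a positive function $\kappa$. By (15) and (16),
$$\lim_j\int_0^L\kappa_j\Psi_j\,dt=\int_0^L\kappa\,\langle\zeta'+uF\zeta+(1-u)A\zeta,\;X-\zeta\rangle\,dt\ge0.$$
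By (M), $\liminf_j\alpha([m_j,n_j))\ge(L-M)/(1+M)$. Therefore
$$\limsup_j\|x_{n_j}-\zeta(L)\|\le\exp\Big(-c\,\frac{L-M}{1+M}\Big)\sup_n\|x_n-\zeta(0)\|.\tag{17}$$

*Step 5. Conclusion.* For (a), take $\zeta$ from Lemma 3 with $\zeta(0)=0$. The right side of (17) tends to zero as $L\to\infty$. Thus, for any $\delta>0$, every subsequence of $\{x_n\}$ has a further subsequence lying within $\delta$ of a single point of $\Omega$. This gives total boundedness and $d(x_n,\Omega)\to0$.

The mapping $P_\Omega$ is weakly regular, so Steps 1–4 also apply to $\{z_n\}$. The function $u$ depends only on the parameters and the chosen indices. Along a common subsequence we may therefore use the same $\zeta$ for both sequences. Since $L$ and $\{n_j\}$ are arbitrary, $\|x_n-z_n\|\to0$.

For (b), condition (M$_\theta$) gives $\int_a^b(1-u_j-\theta u_j)\,dt\to0$ on every subinterval. Hence $u=1/(1+\theta)$ almost everywhere. By (1), the constant curve $\zeta\equiv x^*_\theta$ satisfies (16). Now (17) yields $x_n\to x^*_\theta$. ∎

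The next two theorems show that the hypotheses are exact.

**Theorem 7.** *Fix $T_1,\dots,T_N$ with $\Omega\ne\emptyset$ and the weights $\omega_i$. The following are equivalent.*

*(a) $T$ is weakly regular.*

*(b) The sequence (2) converges strongly for all $S,B,V,\mu,\gamma$ as in Section 1, all $x_1\in C$, and all parameters satisfying (C) and $\beta_n/\alpha_n\to0$.*

*If (a) fails, divergence occurs with $B=I$, $\mu=\gamma=1$, $\beta_n=0$, a suitable constant $V$ and suitable steps, from every starting point.*

*Proof.* Theorem 6 shows that (a) implies (b).

Suppose an orbit $o_{n+1}=To_n$ does not converge weakly. By Lemma 2 there are $1<n_1<n_2<\cdots$ with $o_{n_j}\rightharpoonup v\in C\setminus\Omega$. Let $V\equiv v$ and $q=P_\Omega v$. Put $\alpha_{n_j-1}=1/(j+1)$, and $\alpha_n=2^{-n}$ at all other indices. Then (C) holds, and (2) becomes
$$x_{n+1}=\alpha_nv+(1-\alpha_n)Tx_n.$$
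Every orbit $\{o'_n\}$ of $T$ satisfies
$$\|x_{n+1}-o'_{n+1}\|^2\le\|x_n-o'_n\|^2+2\alpha_n\langle v-Tx_n,\;x_{n+1}-o'_{n+1}\rangle.\tag{18}$$

Assume $x_n\to\bar x$ strongly. Then $\bar x\in\Omega$. For $o'_n\equiv q$, the inner product in (18) tends to
$$\langle v-\bar x,\bar x-q\rangle\le-\|\bar x-q\|^2.$$
Since $\sum\alpha_n=\infty$, this forces $\bar x=q$.

For $o'_n=o_n$, the inner product tends to $-\|v-q\|^2<0$ along $n=n_j-1$. The terms at all other indices are absolutely summable. Hence $\|x_n-o_n\|^2\to-\infty$, which is impossible. ∎

**Theorem 8.** *Let the parameters satisfy (C). The following are equivalent.*

*(a) Condition (M$_\theta$) holds for some finite $\theta\ge0$.*

*(b) For all data as in Section 1 with $T$ weakly regular, the sequence (2) converges strongly to a point of $\Omega$.*

*(c) This conclusion holds whenever $\dim H\le2$, $C$ is compact, $N=1$, $T$ is firmly nonexpansive, $B=I$, $\mu=1$ and $V=0$.*

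*If (BV) holds, the restriction to weakly regular $T$ in (b) may be omitted.*

*Proof.* Theorem 6 shows that (a) implies (b), in both versions. Firmly nonexpansive mappings with fixed points are weakly regular [19], so (b) implies (c). Assume (c), and suppose (a) fails.

*Step 1. We have $\beta_n\to0$.* Take $C=[0,1]$, $S\equiv1$ and $Tx=x/2$. Then $x_{n+1}\ge(1-\alpha_n)\beta_n/2$, and $x_n\to0$ by (c).

*Step 2. The ratio tends to infinity in mean.* Take $C=[0,1]$, $S\equiv1$ and $T=I$. Then
$$x_{n+1}-x_n=\beta_n(1-\alpha_n)(1-x_n)-\alpha_nx_n,$$
and $x_n\to s$ for some $s\in[0,1]$.

If $s<1$, sum this identity over a window sequence. It shows first that $\beta(\Delta_j)$ is bounded, and then that $(1-s)\beta(\Delta_j)-s\alpha(\Delta_j)\to0$. This would give (a).

Hence $s=1$. Summing the identity now gives numbers $\delta_n\to0$ such that
$$\alpha(\Delta)\le\delta_n(1+\beta(\Delta))\quad\text{for all intervals }\Delta\subset[n,\infty).\tag{19}$$
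In particular, $\sum\beta_n=\infty$.

*Step 3. A family of planar problems.* Let $C=[-1,1]\times[0,2]$, $b=(0,1)$ and $S(s,t)=(s,\min\{t+1,2\})$. For $k\ge1$ let $Q_k$ be the triangle with vertices
$$(-1,0),\qquad(1,0),\qquad q_k=\big((-1)^k/2,\;3^{-k}\big).$$
Then $Q_{k+1}\subset Q_k$. For positive numbers $c_i$ with $\sum c_i\le1$, put
$$T^{(k)}=I-\sum_{i=1}^kc_i(I-P_{Q_i}).$$
This mapping is firmly nonexpansive, and its fixed point set is $Q_k$. We claim that the corresponding iterates converge to $q_k$.

For $x\notin Q_k$ we have $d(T^{(k)}x,Q_k)<d(x,Q_k)$. By compactness, the decrease is uniformly positive on $\{d(\cdot,Q_k)\ge\delta\}$ for each $\delta>0$. Since $x_{n+1}-T^{(k)}x_n\to0$, it follows that $d(x_n,Q_k)\to0$. Thus, for large $n$, $Sx_n=x_n+b$ and
$$\|x_{n+1}-q_k\|^2\le\|x_n-q_k\|^2+2\beta_n\langle b,x_n-q_k\rangle+\beta_n^2+K\alpha_n.$$

Fix $\delta>0$. The point $q_k$ is the unique highest point of $Q_k$. So there is $\sigma>0$ with $\langle b,x_n-q_k\rangle\le-\sigma$ whenever $n$ is large and $\|x_n-q_k\|\ge\delta$. Over a sufficiently late interval $\Delta$ of such indices, (19) bounds the change in $\|x_n-q_k\|^2$ from above by
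$$-\sigma\beta(\Delta)+K\alpha(\Delta)\le-\tfrac\sigma2\beta(\Delta)+K\delta_{\min\Delta}.$$
Since $\sum\beta_n=\infty$, the iterates enter the $\delta$-ball about $q_k$ infinitely often. Each later excursion starts, and hence stays, within distance $\delta+o(1)$ of $q_k$. The claim follows.

*Step 4. A divergent problem.* Start all runs at $0$, and let $x^{(k)}_n$ be the run for $T^{(k)}$. Put $c_1=1/2$ and $n_0=0$. Given $c_1,\dots,c_k$, choose $n_k>n_{k-1}$ with $\|x^{(k)}_{n_k}-q_k\|<1/k$, and set
$$c_{k+1}=\min\{c_k/2,\;1/(6kn_k)\}.$$
The uniform limit $T$ of the mappings $T^{(k)}$ is firmly nonexpansive and fixes $0$. Since $\operatorname{diam}C<3$, we have $\sup_C\|T-T^{(k)}\|\le1/(kn_k)$.

Every step of the algorithm is nonexpansive, so the run for $T$ satisfies $\|x_{n_k}-x^{(k)}_{n_k}\|\le1/k$. It therefore has both $(1/2,0)$ and $(-1/2,0)$ as cluster points, contradicting (c). ∎

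**Remark 9.** Theorem 1 follows from Theorem 6(b) with $\theta=0$ and (BV). Theorem 8 shows that no choice of parameters with $\beta_n/\alpha_n\to\infty$ gives convergence to a fixed point for all problems. Results for that regime under extra assumptions, such as [12], are complementary to ours.

**Remark 10.** Condition (M) is necessary for Theorem 6(a) to hold for all data. Step 1 of the last proof gives $\beta_n\to0$. Next take $C=\mathbb R$, $T=B=I$, $\mu=1$, $V=0$ and $Sx=x+1$. Then
$$x_{n+1}-x_n=(1-\alpha_n)\beta_n-\alpha_nx_n.$$
If $\{x_n\}$ is bounded, summation gives the inequality in (M).

## 4. Cyclic Algorithm

Let $T_{[n]}=T_i$ when $n\equiv i\pmod N$. The cyclic algorithm of [1] is
$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu B)T_{[n]}y_n\big).\tag{20}$$
Put $R_i=T_{[i+N-1]}\cdots T_{[i]}$. In addition to the hypotheses of Theorem 1, [1, Theorem 11] uses Bauschke's condition [22]:
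$$\operatorname{Fix}(R_i)=\Omega\qquad(1\le i\le N).\tag{21}$$
Call the family **cyclically weakly regular** if every sequence $o_{n+1}=T_{[n]}o_n$, started at any index and any point of $C$, converges weakly.

**Theorem 11.** *Keep the standing assumptions, including $\Omega\ne\emptyset$ and (C).*

*(a) Assume (M). Suppose that the family is cyclically weakly regular, or that (BV) and (21) hold. Then both conclusions of Theorem 6 hold for (20).*

*(b) If the family is not cyclically weakly regular, then (20) has no strong limit, from any starting point, for $B=I$, $\mu=\gamma=1$, $\beta_n=0$, some constant $V$ and some steps satisfying (C).*

*(c) If no condition (M$_\theta$) holds, then for every $N$ there is a problem with a cyclically weakly regular family for which (20) does not converge to a point of $\Omega$.*

*Proof.* *Step 1. Cyclic weak regularity implies (21).* Suppose an unperturbed orbit satisfies $o_n\rightharpoonup p$. For $p_0\in\Omega$ the norms $\|o_n-p_0\|$ converge. Hence, for some $h\ge0$,
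$$\lim_n\|o_n-z\|^2=h+\|p-z\|^2\qquad(z\in H).$$
Passing to the limit in $\|o_{n+1}-T_ip\|\le\|o_n-p\|$ along $n\equiv i\pmod N$ gives $T_ip=p$. Thus $p\in\Omega$.

An orbit started at index $i$ from a fixed point of $R_i$ is periodic, so that point is its weak limit and belongs to $\Omega$. This proves (21). Each $R_i$ is also weakly regular, directly from the definition.

*Step 2. Proof of (a).* Step 1 of Theorem 6 uses only that the mapping applied at each step is a nonexpansive self-mapping of $C$ fixing $\Omega$. It gives boundedness, (13), and $\|x_{n+1}-T_{[n]}x_n\|\le K\lambda_n$. Consequently,
$$\|x_{n+N}-R_ix_n\|\le K\lambda([n,n+N))\qquad(n\equiv i\bmod N).$$

In the weakly regular case, apply Lemma 5 to the single mapping $R_i$ and the sequence $(x_{i+kN})_k$, for each $i$. Adding the $N$ counts proves (14) as before.

Under (BV) and (21), apply Lemma 4 to these $N$ sequences with a common large $m$. This bounds the means over $mN$ consecutive indices, and summation by parts again proves (14).

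Steps 3–5 of Theorem 6 use only boundedness, (13), (14), and the estimate $\|x_{n+1}-p\|\le\|x_n-p\|+K\lambda_n$ for $p\in\Omega$. They apply unchanged.

*Step 3. Proof of (b) and (c).* For (b), repeat the proof of Theorem 7 with $T_{[n]}$ in place of $T$, using (18) from the index at which the nonconvergent orbit starts. A strong limit lies in $\Omega$ because $x_{n+1}-T_{[n]}x_n\to0$. For (c), take every $T_i$ equal to the mapping supplied by the failure of Theorem 8(c). ∎

## 5. Example

The following example lies outside Theorem 1 and outside the classes of mappings for which [5–9] remove the variation condition.

**Example 12.** Let $C=H=\mathbb R\times\ell^2$, $N=1$ and
$$T(s,v)=\big(s,(0,|v_1|,|v_2|,\dots)\big).$$
This mapping is nonexpansive, $\Omega=\mathbb R\times\{0\}$, and $T^n(s,v)\rightharpoonup(s,0)$. It preserves norms, and $\|T^{n+1}x-T^nx\|=\sqrt2$ for $x=(0,e_1)$. So $T$ is weakly regular, but it is neither asymptotically regular nor strongly quasi-nonexpansive.

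Take $B=I$, $\mu=\gamma=1$, $V\equiv(0,e_1)$, $S\equiv(1,0)$ and
$$\alpha_n=\frac{2+(-1)^n}{4n},\qquad\beta_n=\begin{cases}1/n,&3\mid n,\\0,&\text{otherwise.}\end{cases}$$
Both sequences have infinite variation, and $\beta_n/\alpha_n$ has no limit. However, $n(\beta_n-\frac23\alpha_n)$ is periodic with mean zero. Hence $\sum(\beta_n-\frac23\alpha_n)$ converges, and (M$_{2/3}$) holds. Inequality (1) reduces to $s+\frac23(s-1)=0$, so Theorem 6 gives $x_n\to(2/5,0)$ from every starting point.

Now use $T(s,v)=(s,-v)$, which has the same fixed points but is not weakly regular. The $e_1$-coordinate $b_n$ of $x_n$ satisfies
$$b_{n+1}+b_n=\alpha_n+O(|b_n|/n).$$
If $\{x_n\}$ converged, then $b_n\to0$. Multiply by $(-1)^n$ and sum over $m\le n<2m$. The left side tends to $0$ and the right side to $\frac14\log2$. So the same parameters now give divergence.

## References

[1] The source paper, on synchronal and cyclic algorithms for a hierarchical fixed point problem, Theorems 8 and 11.

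[2] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967).

[3] R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.* 58 (1992).

[4] T. Suzuki, Reich's problem concerning Halpern's convergence, *Arch. Math.* 92 (2009).

[5] T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, *Proc. Amer. Math. Soc.* 135 (2007).

[6] C. E. Chidume and C. O. Chidume, Iterative approximation of fixed points of nonexpansive mappings, *J. Math. Anal. Appl.* 318 (2006).

[7] S. Saejung, Halpern's iteration in Banach spaces, *Nonlinear Anal.* 73 (2010).

[8] K. Aoyama and Y. Kimura, A note on the hybrid steepest descent methods, arXiv:1101.0881.

[9] K. Aoyama, Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space, arXiv:1709.08901.

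[10] F. Cianciaruso, G. Marino, L. Muglia and Y. Yao, On a two-step algorithm for hierarchical fixed point problems and variational inequalities, *J. Inequal. Appl.* (2009).

[11] General iterative algorithms for hierarchical fixed points approach to variational inequalities, *J. Appl. Math.* (2012), Article ID 174318.

[12] G. Marino and H.-K. Xu, Explicit hierarchical fixed point approach to variational inequalities, *J. Optim. Theory Appl.* 149 (2011).

[13] R. E. Bruck, On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set, *Israel J. Math.* 29 (1978).

[14] J. R. Blum and D. L. Hanson, On the mean ergodic theorem for subsequences, *Bull. Amer. Math. Soc.* 66 (1960).

[15] L. K. Jones and V. Kuftinec, A note on the Blum–Hanson theorem, *Proc. Amer. Math. Soc.* 30 (1971).

[16] I. Miyadera and K. Kobayasi, On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces, *Nonlinear Anal.* 6 (1982).

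[17] S. R. Foguel, Powers of a contraction in Hilbert space, *Pacific J. Math.* 13 (1963).

[18] Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse, Orsay, 1972.

[19] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967).

[20] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[21] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris* 280 (1975).

[22] H. H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, *J. Math. Anal. Appl.* 202 (1996).
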